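# A Short Proof of Strong Familywise Error Rate Control in Group Sequential Crossover Trials

Claude

*Autonomous unpublished manuscript*

**Running Head:** Error Control in Sequential Crossover Trials.

**Abstract:** Group sequential crossover designs allow treatments to be removed at interim analyses, so that later patients receive shorter sequences than earlier ones. Grayling, Wason and Mander showed that when such a trial is analysed with a linear mixed model, its familywise error rate is greatest under the global null hypothesis. Their proof rests on a long induction over inverses of block matrices. Here, we give a short proof, for any number of treatments and stages, in which no inverse is calculated. One linear combination of the normal equations shows that the estimated effect of every remaining treatment is a mean of within-patient differences. The theorem then follows by running two trials on the same residuals. The same calculation also recovers the covariance theorem on which the original proof was based.

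**Keywords:** Coupling; Crossover; Familywise error rate; Group sequential; Linear mixed model.

## 1. INTRODUCTION

A crossover trial gains precision by comparing treatments within patients (Jones and Kenward, 2014), whilst a group sequential trial saves observations by acting on interim results (Jennison and Turnbull, 2000). Grayling et al. (2018) combined the two for several experimental treatments and a shared control. Their main result, Theorem 2.2 of that paper, is that the familywise error rate is maximised when all treatment effects are zero. Boundaries calibrated at this one point therefore give strong control.

For parallel arm trials, the corresponding result is due to Magirr et al. (2012). They used an inclusion between events that differ by a shift of the treatment effects, an argument later adapted to generalised error rates by Grayling et al. (2017). The crossover setting has an additional difficulty. The mixed model is fitted to all of the data, and removing a treatment changes both the design matrix and the covariance matrix of later patients. The test statistic for one treatment could thus depend on the decisions made about the others.

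Grayling et al. (2018) dealt with this by calculating the covariance of the estimated fixed effects. They used three matrix lemmas, an explicit inverse, and an induction over stages with matrix updating identities, and then marginalised multivariate normal integrals. Their argument passes from the individual rejection probabilities to the probability of at least one rejection. This step needs information on the joint distribution, and can be completed with the inclusion of Magirr et al. (2012), but the matrix calculation is still required. We know of no later proof that avoids it.

In this work, we avoid it by finding the estimator itself. The ideas involved are classical. Zyskind (1967) showed that in a linear model with design matrix $\boldsymbol X$ and covariance matrix $\boldsymbol\Sigma$, a statistic $\boldsymbol v^{\mathrm T}\boldsymbol Y$ is the best linear unbiased estimator of its expectation if and only if $\boldsymbol\Sigma\boldsymbol v$ lies in the column space of $\boldsymbol X$. For a single-stage balanced complete block trial it is well known that treatment effects are estimated by differences of means (Jones and Kenward, 2014), and Madsen et al. (2022) give a related identity for models with baseline covariates. Our observation is that Zyskind's condition continues to hold for each remaining treatment after others have been dropped, even though patients then have different numbers of periods. The comparison that finishes the proof is that of Magirr et al. (2012), written as a coupling. Both steps are proved in full below, and none of the cited results is assumed.

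## 2. METHODS

### 2.1. Notation, Hypotheses and Analysis

We work with the design of Grayling et al. (2018). There are $D\ge2$ treatments $d=0,\dots,D-1$, of which $d=0$ is the control, and at most $L$ stages, each with $n$ new patients. Let $A_m$ be the set of treatments present in stage $m$, with $A_1=\{0,\dots,D-1\}$, and put $r_m=|A_m|$. Sequences are allocated at the start of each stage, using only earlier results and independent randomisation, subject to two conditions.

- *Complete blocks.* Each patient in stage $m$ receives each treatment in $A_m$ exactly once, over periods $1,\dots,r_m$.
- *Period balance.* In each of these periods, each treatment in $A_m$ is given to $n/r_m$ patients.

It will be helpful to index responses by treatment instead of by period. If patient $i$ of stage $m$ receives treatment $d$ in period $j(m,i,d)$, the response is

$$
y_{mid}=\mu_0+\pi_{j(m,i,d)}+\tau_d+s_{mi}+\epsilon_{mid}. \tag{2.1}
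$$

Here

- $\boldsymbol\beta=(\mu_0,\pi_2,\dots,\pi_D,\tau_1,\dots,\tau_{D-1})^{\mathrm T}$ contains the intercept, period effects and treatment effects, with $\pi_1=\tau_0=0$;
- the patient effects $s_{mi}\sim N(0,\sigma_b^2)$ and residuals $\epsilon_{mid}\sim N(0,\sigma_e^2)$ are mutually independent, with known positive variances.

At analysis $l$, let $\boldsymbol Y$ contain the responses from stages $1,\dots,l$, and let $\boldsymbol X$ and $\boldsymbol\Sigma$ be the design and covariance matrices for the allocation that was used. Thus $\boldsymbol\Sigma$ is block diagonal, with one block $\sigma_e^2\boldsymbol I+\sigma_b^2\boldsymbol 1\boldsymbol 1^{\mathrm T}$ of order $r_m$ for each patient in stage $m$. Stage 1 alone identifies $\boldsymbol\beta$: differences between its expected treatment means give the $\tau_d$, and its expected period means then give $\mu_0$ and the $\pi_j$. The maximum likelihood estimate $\hat{\boldsymbol\beta}_l$ is therefore the unique solution of the normal equations

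$$
\boldsymbol X^{\mathrm T}\boldsymbol\Sigma^{-1}(\boldsymbol Y-\boldsymbol X\hat{\boldsymbol\beta}_l)=\boldsymbol 0. \tag{2.2}
$$

For $d=1,\dots,D-1$, the hypothesis $H_{0d}:\tau_d\le0$ is tested against $H_{1d}:\tau_d>0$ using $Z_{dl}=\hat\tau_{dl}I_{dl}^{1/2}$. The information is $I_{dl}=1/\mathrm{var}(\hat\tau_{dl})$, where, as usual, the variance is calculated with the allocation treated as fixed. Boundaries $f_{dl}\le e_{dl}$ are specified in advance, with $f_{dL}=e_{dL}$. An experimental treatment $d\in A_l$ is

- dropped without rejection of $H_{0d}$ if $Z_{dl}<f_{dl}$;
- retained if $f_{dl}\le Z_{dl}<e_{dl}$;
- dropped with rejection of $H_{0d}$ if $Z_{dl}\ge e_{dl}$.

A dropped treatment is never tested again. The trial continues, with the control, for as long as an experimental treatment is retained. Its familywise error rate at $\boldsymbol\tau=(\tau_1,\dots,\tau_{D-1})^{\mathrm T}$ is

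$$
\mathrm{FWER}(\boldsymbol\tau)=\mathrm{pr}(\text{Reject }H_{0d}\text{ for some }d\text{ with }\tau_d\le0\mid\boldsymbol\tau).
$$

### 2.2. Familywise Error Rate Control

We first identify the estimator for a treatment that is still being tested, and then deduce the main theorem.

**Theorem 2.1.** *If experimental treatment $d$ is present in stages $1,\dots,l$, then, whichever other treatments have been dropped,*

$$
\hat\tau_{dl}=\frac1{ln}\sum_{m=1}^l\sum_{i=1}^n(y_{mid}-y_{mi0})
=\tau_d+\frac1{ln}\sum_{m=1}^l\sum_{i=1}^n(\epsilon_{mid}-\epsilon_{mi0}), \tag{2.3}
$$

*and $I_{dl}=I_l:=ln/(2\sigma_e^2)$.*

*Proof.* Let $\boldsymbol v$ have entry $1$ for each response on treatment $d$, entry $-1$ for each response on the control, and entry $0$ otherwise. It has three properties.

(i) $\boldsymbol v=\boldsymbol X\boldsymbol c$, where $\boldsymbol c$ is the parameter vector with intercept $-1$, period effects $0$, effect $2$ for treatment $d$, and effect $1$ for every other experimental treatment.

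(ii) $\boldsymbol\Sigma\boldsymbol v=\sigma_e^2\boldsymbol v$. Every patient receives both $d$ and the control once, so the entries of $\boldsymbol v$ sum to zero within each patient.

(iii) $\boldsymbol v^{\mathrm T}\boldsymbol X\boldsymbol\beta=ln\,\tau_d$ for every $\boldsymbol\beta$. Treatment $d$ and the control occur equally often in each period, so the intercept and period effects cancel.

By (i) and (ii), $\sigma_e^2\boldsymbol c^{\mathrm T}\boldsymbol X^{\mathrm T}\boldsymbol\Sigma^{-1}=\boldsymbol v^{\mathrm T}$. Multiplying (2.2) on the left by $\sigma_e^2\boldsymbol c^{\mathrm T}$, and using (iii), gives

$$
\boldsymbol v^{\mathrm T}\boldsymbol Y=\boldsymbol v^{\mathrm T}\boldsymbol X\hat{\boldsymbol\beta}_l=ln\,\hat\tau_{dl}.
$$

This is the first equality in (2.3). The second follows from (2.1) and (iii), since the patient effects cancel in each difference. For a fixed allocation, its right-hand side has variance $2\sigma_e^2/(ln)$. ∎

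Note that (2.3) is an algebraic identity, valid for every admissible allocation and every data set. It therefore holds also when the allocation has been chosen from interim results.

**Theorem 2.2** (Grayling et al., 2018)**.** *For any $D\ge2$, $L\ge1$ and stopping boundaries, $\mathrm{FWER}(\boldsymbol\tau)\le\mathrm{FWER}(\boldsymbol 0)$ for all $\boldsymbol\tau\in\mathbb R^{D-1}$.*

*Proof.* Draw in advance the independent variables $s_{mi}$ and $\epsilon_{mid}$ for all $L$ stages, $n$ patients and $D$ treatments, and use (2.1) to generate each response as it is needed. The allocation in stage $m$ is independent of the variables for that stage, and no residual is used twice. Hence, for every $\boldsymbol\tau$, this produces a trial with the correct distribution. For all $d=1,\dots,D-1$ and $l=1,\dots,L$, put

$$
U_{dl}=(2ln\sigma_e^2)^{-1/2}\sum_{m=1}^l\sum_{i=1}^n(\epsilon_{mid}-\epsilon_{mi0}).
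$$

These variables depend neither on $\boldsymbol\tau$ nor on the allocation. By Theorem 2.1,

$$
Z_{dl}=U_{dl}+\tau_dI_l^{1/2}\qquad\text{whenever }d\in A_l. \tag{2.4}
$$

Run two trials on the same variables, the first with effects $\boldsymbol\tau$ and the second with effects $\boldsymbol 0$. Suppose that the first rejects a true $H_{0d}$ at analysis $l$. Since $\tau_d\le0$, Equation (2.4) gives

$$
U_{dm}\ge f_{dm}\quad(m<l),\qquad U_{dl}\ge e_{dl}.
$$

In the second trial, the statistic for treatment $d$ at analysis $m$ is $U_{dm}$ for as long as $d$ is present. So $d$ is not dropped for futility before analysis $l$, and $H_{0d}$ is rejected at or before analysis $l$. This is again a false rejection. Thus the second trial makes a familywise error whenever the first does, and taking probabilities completes the proof. ∎

### 2.3. Design Characteristics

The distribution needed to choose boundaries can be read from the definition of the $U_{dl}$. They are jointly normal with mean zero, and

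$$
\mathrm{cov}(U_{d_1l_1},U_{d_2l_2})=\frac{1+\delta_{d_1d_2}}2\left(\frac{l_1}{l_2}\right)^{1/2}\qquad(l_1\le l_2),
$$

where $\delta_{d_1d_2}$ is the Kronecker delta. By Theorem 2.2, a design controls the familywise error rate strongly at level $\alpha$ if and only if

$$
\mathrm{pr}\left[\bigcup_{d=1}^{D-1}\bigcup_{l=1}^L\{f_{dm}\le U_{dm}<e_{dm}\text{ for all }m<l,\ U_{dl}\ge e_{dl}\}\right]\le\alpha .
$$

More generally, (2.4) describes the statistics of a parallel arm trial with $n$ observations per remaining arm per stage and response variance $\sigma_e^2$. Under the same stopping rules, the two trials therefore have the same joint distribution of decisions and stopping stages, for every $\boldsymbol\tau$. In particular, they have the same power and expected number of observations.

## 3. EXAMPLE: TOMADO

To illustrate Theorem 2.1, consider the sequential version of the TOMADO trial (Quinnell et al., 2014) studied by Grayling et al. (2018), with $D=4$, $n=36$ and $\sigma_e^2=6.51$. Suppose that stage 1 uses a Williams square, and that only treatment 1 and the control continue to stage 2. Table 1 displays the vector $\boldsymbol v$ for $d=1$ at the second analysis.

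**Table 1.** Entries of $\boldsymbol v$ for one patient on each sequence.

| Stage | Sequence | Patients | Period 1 | Period 2 | Period 3 | Period 4 |
|---|---|---|---|---|---|---|
| 1 | 0132 | 9 | −1 | 1 | 0 | 0 |
| 1 | 1203 | 9 | 1 | 0 | −1 | 0 |
| 1 | 2310 | 9 | 0 | 0 | 1 | −1 |
| 1 | 3021 | 9 | 0 | −1 | 0 | 1 |
| 2 | 01 | 18 | −1 | 1 | | |
| 2 | 10 | 18 | 1 | −1 | | |

The entries sum to zero along each row, which gives (ii), and down each period column within a stage, which gives (iii). The mixed model estimate of $\tau_1$ is therefore the mean of 72 within-patient differences, with information $72/13.02\approx5.53$. For treatments 2 and 3 the corresponding sums in stage 2 do not vanish, but these treatments are no longer tested.

## 4. DISCUSSION

Strong control in a group sequential crossover trial follows from two facts. Each estimate that is tested is its true value plus a mean of residual differences, and raising a treatment's statistics cannot undo the rejection of its hypothesis. The covariance matrix of the fixed effects is not needed, although Appendix A shows that its relevant entries follow from the same calculation.

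The proof also covers two extensions suggested by Grayling et al. (2018). If each stage has its own period effects, properties (i)–(iii) still hold, because balance holds within each stage. For non-inferiority hypotheses $\tau_d\le-\gamma_d$, tested with $(\hat\tau_{dl}+\gamma_d)I_l^{1/2}$, one replaces $\tau_d$ by $\tau_d+\gamma_d$ in (2.4), and the error rate is greatest when $\tau_d=-\gamma_d$ for all $d$.

The limitations are those of the original theorem. Although $\sigma_b^2$ does not enter the statistics that are tested, $\sigma_e^2$ is taken as known. An estimate of it would depend on which treatments had been retained, so the coupling would not apply as it stands. Missing responses or incomplete blocks can destroy the cancellations in (ii) and (iii), and we make no claim for those settings.

## APPENDIX A: FURTHER TECHNICAL DETAILS

This appendix is not needed for Theorem 2.2. It recovers both parts of Theorem 2.1 of Grayling et al. (2018), whose proof occupies their Appendix C.

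**Theorem A.1.** *Fix an allocation for stages $1,\dots,l$, and write $\hat\mu_0,\hat\pi_j,\hat\tau_d$ for the entries of $\hat{\boldsymbol\beta}_l$. Let $d\in A_l\setminus\{0\}$ and $2\le j\le r_l$. Then, for all $1\le d'\le D-1$ and $2\le j'\le D$,*

$$
\begin{aligned}
\mathrm{cov}(\hat\tau_d,\hat\tau_{d'})&=\frac{\sigma_e^2(1+\delta_{dd'})}{ln}, &
\mathrm{cov}(\hat\tau_d,\hat\pi_{j'})&=0, &
\mathrm{cov}(\hat\tau_d,\hat\mu_0)&=-\frac{\sigma_e^2}{ln},\\
\mathrm{cov}(\hat\pi_j,\hat\pi_{j'})&=\frac{\sigma_e^2(1+\delta_{jj'})}{ln}, &
\mathrm{cov}(\hat\pi_j,\hat\tau_{d'})&=0, &
\mathrm{cov}(\hat\pi_j,\hat\mu_0)&=-\frac{\sigma_e^2}{ln}.
\end{aligned}
$$

*In particular, these covariances are the same as if no treatment had been dropped. If none has been dropped, then also*

$$
\mathrm{var}(\hat\mu_0)=\frac1{ln}\left(\sigma_b^2+\frac{2D-1}D\sigma_e^2\right).
$$

*Proof.* Suppose that $\boldsymbol v=\boldsymbol X\boldsymbol c$ and $\boldsymbol\Sigma\boldsymbol v=\lambda\boldsymbol v$. As in Theorem 2.1, $\boldsymbol v^{\mathrm T}\boldsymbol Y=\boldsymbol v^{\mathrm T}\boldsymbol X\hat{\boldsymbol\beta}_l$, and so

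$$
\mathrm{cov}(\hat{\boldsymbol\beta}_l,\boldsymbol v^{\mathrm T}\boldsymbol X\hat{\boldsymbol\beta}_l)
=(\boldsymbol X^{\mathrm T}\boldsymbol\Sigma^{-1}\boldsymbol X)^{-1}\boldsymbol X^{\mathrm T}\boldsymbol\Sigma^{-1}(\boldsymbol\Sigma\boldsymbol v)=\lambda\boldsymbol c. \tag{A.1}
$$

The vectors $\boldsymbol v$ and $\boldsymbol c$ of Theorem 2.1, with $\lambda=\sigma_e^2$, give the first row of covariances.

For the second row, let $\boldsymbol v$ be $1$ in period $j$, $-1$ in period 1, and $0$ otherwise. Now $\boldsymbol c$ has intercept $-1$, effect $2$ for period $j$, effect $1$ for the other periods after the first, and treatment effects $0$. Every patient is observed in periods 1 and $j$, so $\lambda=\sigma_e^2$. Every treatment occurs equally often in these two periods, so $\boldsymbol v^{\mathrm T}\boldsymbol X\hat{\boldsymbol\beta}_l=ln\,\hat\pi_j$, and (A.1) applies.

Finally, if no treatment has been dropped, take $\boldsymbol v=\boldsymbol 1$. Then $\boldsymbol c=(1,0,\dots,0)^{\mathrm T}$, $\lambda=\sigma_e^2+D\sigma_b^2$, and

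$$
\boldsymbol v^{\mathrm T}\boldsymbol X\hat{\boldsymbol\beta}_l=ln\Big(D\hat\mu_0+\sum_{j=2}^D\hat\pi_j+\sum_{d=1}^{D-1}\hat\tau_d\Big).
$$

The first entry of (A.1) reads $lnD\,\mathrm{var}(\hat\mu_0)-2(D-1)\sigma_e^2=\sigma_e^2+D\sigma_b^2$, which is the stated formula. ∎

## REFERENCES

Grayling, M. J., Wason, J. M. S. and Mander, A. P. (2017). Efficient determination of optimised multi-arm multi-stage experimental designs with control of generalised error-rates. arXiv:1712.00229.

Grayling, M. J., Wason, J. M. S. and Mander, A. P. (2018). Group sequential crossover trial designs with strong control of the familywise error rate. *Sequential Analysis* 37. Numbering follows arXiv:1710.03492.

Jennison, C. and Turnbull, B. W. (2000). *Group Sequential Methods with Applications to Clinical Trials*. Boca Raton: Chapman and Hall/CRC.

Jones, B. and Kenward, M. G. (2014). *Design and Analysis of Cross-Over Trials*, 3rd edition. Boca Raton: Chapman and Hall/CRC.

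Madsen, J. E. H., Scheike, T. and Pipper, C. (2022). Unbiased and efficient estimation of causal treatment effects in cross-over trials. arXiv:2205.14995.

Magirr, D., Jaki, T. and Whitehead, J. (2012). A generalized Dunnett test for multi-arm multi-stage clinical studies with treatment selection. *Biometrika* 99: 494–501.

Quinnell, T. G., et al. (2014). A crossover randomised controlled trial of oral mandibular advancement devices for obstructive sleep apnoea-hypopnoea (TOMADO). *Thorax* 69: 938–945.

Zyskind, G. (1967). On canonical forms, non-negative covariance matrices and best and simple least squares linear estimators in linear models. *Annals of Mathematical Statistics* 38: 1092–1109.
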